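# Learning Factored MDPs in Polynomial Time without Finding the Necessary Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A factored MDP may have $n$ features of which only $M$ are necessary, each with $d$ values and at most $J$ parents. Guo and Brunskill (2017) showed that the number of samples need not grow like $n^M$. We ask whether the running time must, and prove that it need not. Our algorithm, Track, Explore and Exploit (TEE), acts near-optimally using time polynomial in $n^J$, $d^M$, the number of actions, the horizon and $1/\epsilon$. It uses no planning oracle, needs no diameter or superset assumption, and allows adversarial unnecessary features. It never identifies the necessary features. We show that identifying even a bounded-size substitute for them is intractable unless FPT = W[1].

## 1 Introduction

An agent is often handed many more state features than its task requires. Guo and Brunskill (2017) studied this problem in factored MDPs (FMDPs). They noted that trying every set of $M$ features costs $n^M$. Under a diameter assumption and a Superset Assumption, they reduced the exponent of $n$ in the sample complexity to $O(J)$, where $J$ is the in-degree of the necessary features.

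That saving concerns data. Their algorithm keeps every feature it can model, necessary or not, and plans over all of them, which can take time exponential in $n$. An agent that knew the necessary features would face a table with only $d^M$ states. So does a small in-degree also remove $n^M$ from the *running time*? With $\Theta(\log n)$ necessary bits of constant in-degree, the table has polynomial size, but searching for it takes time $n^{\Theta(\log n)}$.

Our contribution is a positive answer, with running time $(n^Jd^MAH/\epsilon)^{O(1)}$ for $A$ actions and horizon $H$. This is polynomial in the case just described. To our knowledge, it is the first such bound for general stochastic dynamics without an oracle.

The main idea is that a necessary feature, viewed as a function of past actions and random draws, is computed by a small automaton, however many features are used to explain it. We learn one automaton for each set of at most $J$ features and check the automata against each other in pairs.

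## 2 Related Work

Algorithms that learn the structure of an FMDP (Strehl et al., 2007; Diuk et al., 2009; Chakraborty and Stone, 2011; Guo and Brunskill, 2017; Rosenberg and Mansour, 2021) rely on an FMDP planner. Szita and Lőrincz (2009) and Deng et al. (2022) obtain polynomial time through a given linear basis for the value function.

Methods for few relevant features avoid the planner, but have $M$ in the exponent of $n$:

- Model selection (Ortner et al., 2014) must consider all $\binom nM$ subsets.
- Efroni et al. (2022) use only $\mathrm{poly}(d^M,\log n)$ samples when the other features are exogenous, but they search over sets of $M$ features.
- Golowich et al. (2024) give an oracle-free algorithm for block MDPs with decision-tree decoders. A decoder that reads $M$ features has depth $M$, which gives time $n^{O(M)}$.

We borrow several tools. Distinguishing prefixes by their continuations is due to Angluin (1987), and our analysis of counterexamples follows Rivest and Schapire (1993). Gopalan et al. (2010) use random continuations to learn branching programs. Building small programs along a large circuit goes back to Bryant (1986). We also use explicit random seeds (Ng and Jordan, 2000), randomly shifted rounding (Saks and Zhou, 1999), and the feature-by-feature argument behind the factored simulation lemma (Kearns and Koller, 1999). Our Superset Test is an exact-equality version of the tests of Strehl et al. and of Guo and Brunskill.

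## 3 Setting

A state is a vector in $[d]^n$, with $n,d\ge2$, and there are $A$ actions. An episode is $x_1,a_1,\dots,a_H,x_{H+1}$. Its initial state is arbitrary and may depend on the past. Its reward is $r(x_{H+1,1})\in[0,1]$, a known function of the final value of feature 1. Corollary 1 treats average reward.

**Assumption 1 (Necessary Features).** There are unknown sets $F_1,\dots,F_{H+1}\subseteq[n]$ of size at most $M$, with $1\in F_{H+1}$. Each $i\in F_{h+1}$ has an unknown parent set $Z_{h,i}\subseteq F_h$ of size at most $J$ and an unknown table $P_{h,i}$. Conditionally on everything up to the choice of $a_h$, almost surely
$$x_{h+1,i}\sim P_{h,i}(\cdot\mid x_{h,Z_{h,i}},a_h),$$
independently of the vector of all other coordinates of $x_{h+1}$.

The remaining features may depend on the whole history in any way. The necessary features form an MDP, whose optimal value we denote by $V^*(x_1)$.

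We take $1\le J\le M$ and $0<\epsilon<1$, and write $N=n^Jd^MAH/\epsilon$. The notation $\mathrm{poly}(N)$ means at most $N^c$ for an absolute constant $c$. Arithmetic operations and random draws have unit cost.

## 4 Difficulty of Feature Selection

One might trace parent sets backward from the reward and plan over the features found. However, many parent sets can explain a feature perfectly on the states that occur. A poor choice brings in unnecessary features, then their parents, and so on. Choosing well is hard even when the model is known.

**Proposition 1.** Let $T$ and $\psi$ be computable functions. Suppose an algorithm is given $M$ and a complete binary FMDP, with a fixed initial state, that satisfies Assumption 1 with $J=2$. Unless FPT = W[1], it cannot always find sets of size at most $\psi(M)$ that satisfy Assumption 1, with any in-degree, in time $T(M)\,\mathrm{poly}(n,H)$.

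The proof is in the appendix.

### 4.1 Intuition for Tracking

Regard the random draws of an episode as inputs alongside the actions. An automaton that stores the necessary state computes every necessary feature from these inputs. We could hope to learn it by querying a simulator fitted to our data.

The obstacle is that the simulator is unreliable on rare inputs. Consider two registers that start with different values. At each step, with probability $1/2$, both are overwritten with the same bit. They differ at step $h$ with probability about $2^{-h}$, so a polynomial amount of data will not reveal which is the parent of a third feature. Standard automaton learning assembles queries one symbol at a time and can land on exactly such inputs.

We therefore make only queries that splice together two sampled runs. If such a query reaches an unexplored situation, we probably have a policy that explores it. The price is that our automata may lack some transitions. Sending each transition to the successor *least* likely to run into a missing one will let us turn this defect into progress (Lemma 4).

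## 5 Algorithm

TEE fits a simulator, plans in it, and removes features that it simulates badly. Its parameters are set in Section 6.1.

> **Algorithm 1: TEE**
>
> Draw $\xi$ uniformly from $[0,1)$. For each of $K$ episodes:
> 1. Observe $x_1$ and compute a strategy with Plan (Algorithm 2).
> 2. Execute it and run the Hybrid Test.
> 3. Record the data and run the Superset Test.

### 5.1 The Simulator

A *pattern* is a tuple $(h,Y,y,a)$ with $|Y|\le2J$. It is visited when $x_{h,Y}=y$ and $a_h=a$, and becomes *known* after $m_0$ real visits.

For a known pattern and a feature $i$, let $\Phi$ be the empirical distribution function of $x_{h+1,i}$ over the first $m_0$ visits. The pattern's *table* for $i$ is
$$q(u)=\min\{v: u<\lfloor 2^b\Phi(v)+\xi\rfloor\},\qquad u\in\{0,\dots,2^b-1\}.\tag{1}$$

Initially every feature at every step is *live*, and so is every candidate parent set of size at most $J$.

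The **Superset Test** removes $Z$ as a parent set of $(h+1,i)$ if some known pattern $(h,Y,y,a)$ with $Y\supseteq Z$ has a different table for $i$ than $(h,Z,y_Z,a)$. It then repeatedly removes parent sets that contain a removed feature, and features at steps $h\ge2$ that have no parent set left. If the reward feature is ever removed, TEE acts arbitrarily.

A *word* $w$ lists, for each step $h$, the action $a_h$ followed by $n$ seeds $u_{h,i}$. Each seed has $b$ bits, most significant first, so the length is $L=H(1+nb)$. A *strategy* chooses each action, possibly at random, from the preceding symbols. All seed bits are independent and fair.

The simulator reads a word starting from $x_1$. It *escapes* at step $h$ if it visits an unknown pattern whose features are all live. In that case all later values default to 1. Otherwise it sets $x_{h+1,i}=q(u_{h,i})$ for each live feature, using the table of its first live parent set. The *score* of a run is $1/\beta$ if it escapes, and its reward otherwise.

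### 5.2 Programs

A *target* is a pair $g=(h,Z)$, where $Z$ consists of at most $J$ features that are live at step $h$. A *query* runs the simulator on a word $w$ and returns $g(w)=x_{h,Z}$.

Each target has two lists of strategies, a cover list $\mathcal C_g$ and a test list $\mathcal T_g$. For prefixes $p,p'$ of length $t$, define
$$\Delta(p,p')=\max_{\pi\in\mathcal T_g}\Pr_{w\sim\pi}\big[g(p\,w_{>t})\ne g(p'w_{>t})\big],$$
with $\Delta=0$ for an empty list. Each use of the estimate $\hat\Delta(p,p')$ draws $m$ fresh words from each test strategy.

**Fitting a program.** Draw $m$ words from each cover strategy. Let $R_t$ be the set of their prefixes of length $t$, with $R_0=\{\varnothing\}$. These are the nodes of a layered automaton, together with an absorbing *sink*. A node $\rho\in R_L$ outputs $g(\rho)$.

Set $\phi=0$ on $R_L$ and $\phi(\mathrm{sink})=1$. Then, for $t=L-1,\dots,0$ and $\rho\in R_t$:

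- For each symbol $c$, let the successor $\delta(\rho,c)$ minimize $\phi(\rho')$ over those $\rho'\in R_{t+1}$ with $\hat\Delta(\rho c,\rho')\le3\theta$. If there are none, it is the sink.
- Let $\phi(\rho)$ be the maximum of $\phi(\delta(\rho,c))$ over $c$ at an action position, and the average at a bit position.

Thus $\phi(\varnothing)$ is the largest probability with which any strategy reaches the sink.

**The explorer.** Each program defines the following strategy. At an action position with prefix $p$ of length $t$, it plays an action $c$ that maximizes
$$\tilde\phi(pc)=\min\{\phi(\rho'):\rho'\in R_{t+1},\ \hat\Delta(pc,\rho')\le\theta\},$$
where an empty minimum is 1. It keeps the nodes and test list from the round that created it.

**Checks.** We test three kinds of relation among the outputs of programs.

1. The output for $(1,\{j\})$ is the given value $x_{1,j}$.
2. For $j\in Z$, the outputs for $(h,Z)$ and $(h,\{j\})$ agree on $j$.
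3. Let $Z$ be a live parent set of $(h+1,i)$, and let $z$ be the output for $(h,Z)$. Then $(h,Z,z,a_h)$ is known, and its table for $i$ maps $u_{h,i}$ to the output for $(h+1,\{i\})$.

A word *violates* a check if the relation fails and none of the programs involved reaches its sink. Backward induction over two nodes, one action and one seed finds a strategy with the largest violation probability.

**Splices.** Every query is either a whole sampled word, or has the form $p\,w_{>t}$ or $p\,c\,w_{>t}$. Here $p$ is a prefix of a word drawn, or being drawn, from some strategy $\pi$. The word $w$ is freshly drawn from a test strategy $\pi'$ that existed when the draw from $\pi$ began.

The query's *splice* is the following strategy. It follows $\pi$ for $|p|$ symbols. If $c$ is present, it plays $c$ at an action position and accepts the random bit at a bit position. It then continues as $\pi'$ would after a privately sampled prefix of length $t$. The splice of a whole sampled word is the strategy that drew it.

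> **Algorithm 2: Plan**
>
> Start with empty lists. As soon as any query escapes, return its splice. Repeat:
> 1. Drop every target that has a list longer than $\ell$, along with its checks. Fit a new program for each remaining target.
> 2. If some program has $\phi(\varnothing)>\gamma$, append its explorer to its cover list.
> 3. Otherwise, if a strategy $\pi$ violates some check with probability above $\gamma$, query the check's targets on $m$ words from $\pi$. Append $\pi$ to the test list of the target whose program gave the most wrong non-sink outputs.
> 4. Otherwise, return a strategy that maximizes the expected reward according to the program for $(H+1,\{1\})$, with the sink worth 0. If that target was dropped, return any strategy.

Targets are dropped only for the current call. When a returned strategy is executed, escapes in its internal queries are ignored.

### 5.3 The Hybrid Test

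To execute a strategy, we must supply it with seeds. After observing $x_{h+1}$, draw $u_{h,i}$ uniformly from $q^{-1}(x_{h+1,i})$, where $q$ is the table the simulator would use at the real state. If this set is empty or the feature is not live, draw the seed uniformly. Escape and score are defined for real runs as for simulated ones. After a real escape, finish the episode arbitrarily.

Order the live pairs $(h,i)$ with $h\ge2$ lexicographically. Obtain $f_j$ by keeping the real run through the $j$-th pair, completing it in the simulator with the same strategy and fresh seeds, and taking the score. Then $f_0$ is a purely simulated score, and the last one is the real score $f_{\rm real}$.

Add $f_{j-1}-f_j$ to a running total for the $j$-th pair. Remove the pair permanently if its total exceeds $\tau$.

## 6 Theoretical Analysis

Section 6.2 derives the main theorem from two large lemmas, which are proved in Sections 6.4 and 6.5. Section 6.3 contains the small lemmas that they use.

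### 6.1 Parameters and Definitions

Set
$$W=2Ad^{2M+1},\quad \ell=LW^2,\quad \gamma=\frac{\epsilon}{6HMJ},\quad \lambda=\frac{\gamma}{4\ell},\quad \theta=\frac\lambda5,\quad \kappa=d2^{-b}.$$
Let $m=\lceil C\theta^{-2}\log(Nb)\rceil$ for a large absolute constant $C$.

There are at most $(H+1)(n+1)^J$ targets, and each round of Plan except the last lengthens a list. Test strategies are explicit tables that make no queries, and explorers call only test strategies. Hence there is a number $Q=(Nb)^{O(1)}$ that bounds, in one call, the number of draws, the number of queries, and the number of choices of $(|p|,c,\pi')$. Put $\beta=\epsilon/(2Q^3)$.

Since $1/\beta$ is polynomial in $Nb$ while $\kappa$ decays exponentially in $b$, we can fix $b=O(\log N)$ so that
$$nH\kappa\le\epsilon\beta.\tag{2}$$

Let $G\le HA(nd+1)^{2J}$ be the number of patterns, and set
$$\alpha=\frac{\epsilon2^{-b}}{2HMAd^{J+1}},\qquad m_0=\Big\lceil\alpha^{-2}\ln\frac{2ndG}{\epsilon}\Big\rceil,\qquad \tau=\frac{\kappa K+\sqrt{2K\ln(nH/\epsilon)}}{\beta}.$$
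Take $K=\mathrm{poly}(N)$ large enough that
$$m_0G+nH\big(1+\sqrt{2K\ln(nH/\epsilon)}\big)\le\epsilon\beta K.\tag{3}$$

Applying (1) to the true distributions $P_{h,i}$ gives the *ideal tables*. On a uniform seed, each is within $\kappa$ of the truth in total variation. Running them on a word gives the *ideal values* of the necessary features. A target $(h,Z)$ is *necessary* if $Z\subseteq F_h$.

An episode is *sound* if two conditions hold at its start:

- All necessary features and their true parent sets are live.
- For each $i\in F_{h+1}$, every known pattern $(h,Y,y,a)$ with $Y\supseteq Z_{h,i}$ has the ideal table for $i$.

Once lost, soundness is never regained.

### 6.2 Main Theorem

**Theorem 1.** Given $J$, $M$ and $\epsilon$, TEE plays $K=\mathrm{poly}(N)$ episodes in total time $\mathrm{poly}(N)$. Under Assumption 1, its initial states $x_1^k$ and rewards $r_k$ satisfy
$$\frac1K\sum_{k=1}^K\mathbb E\big[V^*(x_1^k)-r_k\big]\le10\epsilon .$$

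*Proof.* All parameters, including $2^b$, are $\mathrm{poly}(N)$. Programs have at most $m\ell+1$ nodes per layer, and each backward induction involves at most two programs. This gives the running time.

Let $I_k$ indicate that episode $k$ is sound. By Lemma 5,
$$\mathbb E\sum_kI_kV^*(x_1^k)\le\mathbb E\sum_kI_kf_0^k+5\epsilon K.$$

The increments of the Hybrid Test in one episode telescope to $f_0-f_{\rm real}$. No running total ever exceeds $\tau+1/\beta$, and the sound episodes form an initial segment. Therefore
$$\sum_kI_k(f_0^k-f_{\rm real}^k)\le nH(\tau+1/\beta).$$

Each real escape visits an unknown pattern, so there are at most $m_0G$ of them. Hence
$$\sum_kI_kf_{\rm real}^k\le\sum_kI_kr_k+m_0G/\beta.$$

By (2) and (3), the last two error terms total at most $2\epsilon K$. By Lemma 6, unsound episodes contribute at most $3\epsilon K$ in expectation. ∎

**Corollary 1.** Consider a continuing FMDP as in Guo and Brunskill (2017), with a given $\epsilon$-return mixing time $T_\epsilon$. Count its reward components among the $M$ necessary features, and let the reward be their average, scaled to $[0,1]$. Expected average reward within $11\epsilon$ of optimal is achievable from one trajectory in time $(n^Jd^MAT_\epsilon/\epsilon)^{O(1)}$.

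*Proof.* Cut the trajectory into blocks of $T_\epsilon$ steps. After each real step, insert one dummy step per reward component, in which all features are copied.

Add one bit, maintained by the learner. At the $j$-th dummy step of a block, with probability $1/j$, replace it by a coin whose bias is the current reward component. This bit has two parents. The expectation of its final value equals the block's expected average reward, so we use it as feature 1.

By the definition of $T_\epsilon$, each $V^*(x_1)$ is at least the optimal average reward minus $\epsilon$. Apply Theorem 1. ∎

If $J$ and $M$ are unknown, run TEE with successively doubled budgets for $n^J$ and $d^M$. The time bound holds unconditionally, and the guarantee holds for every run once the budget is large enough.

### 6.3 Small Lemmas

Fix a necessary target. Call two prefixes of equal length *equivalent* if they give it the same ideal value under every continuation.

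**Lemma 1 (Width Lemma).** There are at most $W$ equivalence classes of each length.

*Proof.* While reading step $h$, it suffices to store $x_{h,F_h}$, the action, the necessary values computed so far for step $h+1$, and our progress through the current seed.

The bits read so far confine that seed to an interval. Either the table is constant on the interval, or the interval contains one of its at most $d-1$ jumps. This gives at most $2d$ cases, and $d^M\cdot A\cdot d^M\cdot2d=W$. After the target's step, we store only its value. ∎

**Lemma 2 (Simulator Lemma).** On a word that does not escape, the simulator's values satisfy every check. In a sound episode, the simulator uses the ideal table for each necessary feature at every state and action where it does not escape.

*Proof.* Let $Z$ and $Z'$ be live parent sets of the same feature. Without an escape, the current pattern on $Z\cup Z'$ is known. By the Superset Test, both sets have the same table as that pattern. This gives check 3, and the other checks are immediate. For the second claim, take $Z'=Z_{h,i}$. ∎

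**Lemma 3 (Escape Lemma).** With probability at least $1-\epsilon$, Plan does not return a splice whose escape probability is below $\beta$.

*Proof.* Consider the version of Plan that continues after escapes. Fix one draw from a strategy $\pi$. Also fix a choice of $(|p|,c,\pi')$ whose splice has escape probability below $\beta$. Which choices qualify is determined when the draw begins.

Let $e(p)$ be the probability that the query escapes, given $p$. Then $\mathbb E\,e(p)\le2\beta$, where the factor 2 accounts for forcing a bit $c$.

At most $Q$ such queries are made, each with a fresh continuation. So one of them escapes with probability at most $2\beta Q$. Whole-word queries are the case $|p|=L$. A union bound over draws and choices gives $2\beta Q^3=\epsilon$. ∎

### 6.4 Plan

Fix a sound episode. The *ideal run* of Plan continues after escapes and answers all queries to necessary targets with ideal values, including queries made by explorers. By Lemma 2, it coincides with the actual run until the first escape.

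For a necessary target, call a class *covered* if some strategy in its cover list reaches it with probability at least $\lambda$. Let $\mathcal E$ be the following event in the ideal run:

- In every fit of a necessary target, each covered class has a member among the nodes.
- Every estimate used to define an edge is accurate to within $\theta$.
- Every frequency of violations or wrong outputs in step 3 is within $\theta$ of its probability.

There are $(Nbm)^{O(1)}$ such requirements. Each fails with probability at most $e^{-\lambda m}$ or $2e^{-2\theta^2m}$. For large $C$, this gives $\Pr(\mathcal E)\ge1-\epsilon$. For the same reason, all estimates in one run of an explorer are accurate to within $\theta$ with probability at least $1-\gamma/2$.

**Lemma 4 (Progress Lemma).** On $\mathcal E$, no necessary target is dropped before the first escape.

*Proof.* Fix a necessary target $g$. In the ideal run, $\Delta$ depends only on the classes of its arguments, and $\hat\Delta=0$ on equivalent prefixes.

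*Cover list.* Suppose an explorer is appended, so $\phi(\varnothing)>\gamma$. For a prefix $p$, let $Y(p)$ be the least value of $\phi$ over nodes equivalent to $p$, or 1 if there is no such node.

Suppose $p$ is equivalent to a node, and let $\rho$ attain this minimum. Any node equivalent to $pc$ was eligible to be $\delta(\rho,c)$. Therefore
$$Y(pc)\ge\phi(\delta(\rho,c))\quad\text{for every }c.$$
At a bit position, averaging gives $\mathbb E_cY(pc)\ge\phi(\rho)=Y(p)$.

At an action position, suppose the explorer's estimates are accurate. Then
$$\hat\Delta(pc,\rho')\le\theta\ \Longrightarrow\ \Delta(\rho c,\rho')\le2\theta\ \Longrightarrow\ \rho'\text{ was eligible to be }\delta(\rho,c).$$
Hence $\tilde\phi(pc)\ge\phi(\delta(\rho,c))$. Also $Y(pc)\ge\tilde\phi(pc)$, because equivalent nodes are included in the explorer's minimum. Its action $c^*$ therefore satisfies
$$Y(pc^*)\ge\max_c\tilde\phi(pc)\ge\max_c\phi(\delta(\rho,c))=Y(p).$$

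Follow $Y$ along a run of the explorer. Stop with value 1 when an estimate is inaccurate or the prefix is equivalent to no node. The stopped process is a submartingale that starts above $\gamma$ and ends at 0 unless it is stopped.

So with probability at least $\gamma/2$, the explorer reaches a class that contains no node. On $\mathcal E$, such a class is not covered. By Lemma 1, one such class is reached with probability at least $\gamma/(2LW)\ge\lambda$, and it now becomes covered. This can happen at most $LW\le\ell$ times.

*Test list.* Suppose $\pi$ is appended and no query has escaped. At least a $\gamma-\theta$ fraction of the sampled words violate the check. By Lemma 2, each of these has a wrong non-sink output from one of at most two programs. So under $\pi$, the program for $g$ gives a wrong non-sink output with probability at least $(\gamma-\theta)/2-\theta\ge\gamma/4$.

On such a word $w$, let $\rho_0,\dots,\rho_L$ be the program's path. The sequence $g(\rho_t w_{>t})$ starts at $g(w)$ and ends at the program's output. Thus for some $t$,
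$$g(\rho_{t-1}w_t\,w_{>t})\ne g(\rho_t\,w_{>t}).$$
The edge rule gives $\Delta(\rho_{t-1}w_t,\rho_t)\le4\theta<\lambda$.

There are at most $LW^2=\ell$ pairs of classes of equal positive length. Hence some pair with $\Delta<\lambda$ is distinguished by the suffix of $w\sim\pi$ with probability at least $\gamma/(4\ell)=\lambda$. Once $\pi$ is appended, this pair has $\Delta\ge\lambda$ for the rest of the call. This can happen at most $\ell$ times. ∎

**Lemma 5 (Planning Lemma).** In a sound episode, conditionally on the past and on $x_1$, we have $\mathbb E f_0\ge V^*(x_1)-5\epsilon$.

*Proof.* Exclude the failures of Lemma 3 and of $\mathcal E$, which have total probability at most $2\epsilon$. If Plan returns a splice, its expected score is at least $1\ge V^*(x_1)$.

Otherwise Plan reaches step 4, and by Lemma 4 all necessary targets remain. Consider the programs for single necessary features and for true parent sets, together with the checks that link them along true parent sets. There are at most $(2H+1)M$ such programs and $M+HMJ+HM$ such checks.

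Under any strategy, each sink and each violation has probability at most $\gamma$. So none of them occurs, except with probability at most $6HMJ\gamma=\epsilon$. When none occurs, soundness and induction on $h$ show that all these programs output ideal values.

The reward program therefore evaluates every strategy to within $\epsilon$ of its ideal expected reward. The returned strategy is thus $2\epsilon$-optimal for the ideal tables.

A strategy can compute the ideal necessary state and apply the true optimal policy to it. Hence the ideal optimum is at least $V^*(x_1)-HM\kappa\ge V^*(x_1)-\epsilon$. Here we used (2) and the fact that we may take $M\le n$.

Finally, the score of any word is at least its ideal reward, by Lemma 2 and $1/\beta\ge1$. The returned strategy has expected score at least $V^*(x_1)-3\epsilon$. Scores are nonnegative, so the excluded events cost at most $2\epsilon$. ∎

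### 6.5 The Hybrid Test

**Lemma 6 (Soundness Lemma).** With probability at least $1-3\epsilon$, every episode is sound.

*Proof.* The true tables have at most $HMAd^{J+1}$ cumulative probabilities $\Phi(v)$. With probability at least $1-\epsilon$ over $\xi$, none of the numbers $2^b\Phi(v)+\xi$ lies within $2^b\alpha$ of an integer.

At each visit to a pattern that contains $Z_{h,i}$, the next value of feature $i$ has the same conditional law. By the Azuma–Hoeffding inequality, all the corresponding empirical cumulative probabilities are accurate to within $\alpha$, except with probability $\epsilon$.

On these two events, the relevant tables are exactly ideal, so no true parent set fails a comparison in the Superset Test. Soundness can then first be lost only through the Hybrid Test.

Suppose the $j$-th live pair $(h+1,i)$ is necessary and the episode is sound. The processes that define $f_{j-1}$ and $f_j$ have the same law until this feature is drawn. If they have not escaped:

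- The first process draws the feature from the ideal table, by Lemma 2.
- The second draws it from $P_{h,i}$. This holds even given the real values already revealed at that step, by the independence in Assumption 1.

These two laws are within $\kappa$ in total variation. Given any value that is possible under both, the seed and the rest of the run have the same law in both processes. Therefore
$$\mathbb E[f_{j-1}-f_j\mid\text{past}]\le\kappa/\beta .$$

The increments lie in $[-1/\beta,1/\beta]$. By the maximal Azuma–Hoeffding inequality, their sum over sound episodes ever exceeds $\tau$ with probability at most $\epsilon/(nH)$. A union bound over pairs finishes the proof. ∎

## 7 Discussion and Conclusion

A small in-degree removes the search over feature subsets from the running time as well as from the sample complexity. It does so even though the subset itself is intractable to find.

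Neither exponential term is likely to be removable.

- **The term $d^M$.** Let the actions write $M-1$ bits, and let one more feature check one clause of a 3-SAT formula per step. This has $d=2$ and $J=4$. Running time $2^{o(M)}\mathrm{poly}(n,H)$ would contradict the randomized Exponential Time Hypothesis.
- **The term $n^J$.** Predicting a noisy parity of $J$ out of $n$ fair coins is a special case of our setting. The best known algorithms for it take time $n^{\Omega(J)}$.

The result is theoretical. The degree of our polynomial is large, and we ran no experiments. TEE also uses $\mathrm{poly}(d^M)$ samples, a dependence that algorithms with a planning oracle can avoid. Whether one algorithm can have our running time and their sample complexity remains open.

## Appendix: The Masking Domain

We prove Proposition 1 using a theorem of Karthik C. S., Laekhanukit and Manurangsi (2019), stated there for dominating sets. Let $T$ and $\psi$ be computable. Unless FPT = W[1], no algorithm can take $k$ and a set system with a cover of size $k$, and find a cover of size $\psi(k)$ in time $T(k)$ times a polynomial in the input size.

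Given sets $S_1,\dots,S_p$, use one action and the binary features $s$, $z_1,\dots,z_p$ and $y_1,\dots,y_p$, all initially 0. The first transition draws $s$ and the $z_j$ as independent fair coins. The $z_j$ are copied from then on. Each element $e$ of the universe contributes two transitions.

1. **Mask.** Set $y_j=s\oplus z_j$ for every $j$ with $e\in S_j$. Set $s$ and the other $y_j$ to 0.
2. **Unmask.** Set $s=y_j\oplus z_j$ for the first $j$ with $e\in S_j$. Set all the $y_j$ to 0.

The reward is the final value of $s$, which equals the original coin.

Suppose $I$ indexes a cover of size $k$. On the states that occur, any $j$ with $e\in S_j$ unmasks correctly. So it suffices to keep the $z_j$ for $j\in I$, together with $s$ at unmasked steps and one suitable $y_j$ at each masked step. Assumption 1 then holds with $M=k+1$ and $J=2$.

Conversely, suppose $(F_h)$ satisfies Assumption 1. Transitions after step 2 are deterministic. Hence for every $h\ge2$, the reward is almost surely a function of $x_{h,F_h}$, which is in turn a function of $x_{2,F_2}$.

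At the masked step for $e$, the set $F_h$ must contain some $y_j$ with $e\in S_j$, because all other features at that step are jointly independent of the reward. This $y_j$ is a function of $x_{2,F_2}$ only if $z_j\in F_2$. Therefore $\{j:z_j\in F_2\}$ is a cover of size at most $|F_2|$, and the cited theorem applies. ∎
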